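# Linear Stochastic Bandits with a Bit-Constrained Downlink

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bit-constrained linear bandit of Mitra, Hassani and Pappas, a server picks actions from sets that change over time. A remote agent observes the rewards and reports over an uplink of $B$ bits per round. The agent is told every action exactly, so the model also contains a downlink of infinite capacity. We ask what this downlink is worth. Limiting it to $D$ bits per round, we determine the minimax regret, up to logarithmic factors, for all $B>0$ and $D\ge0$. If the action sets are fixed in advance, the regret in dimension $d$ over $T$ rounds is $\tilde\Theta(\min\{T,\ d\sqrt T+d/B\})$ for every $D$. It is attained with no downlink, by an agent that only adds up rewards. If the action sets can react to the past, the regret is
$$\tilde\Theta\Big(\min\Big\{T,\ d\sqrt{T/\kappa}+d/B\Big\}\Big),\qquad \kappa=\min\{1,\ B+D/d\}.$$
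Order-optimal regret then requires about one bit per round on the uplink, or about $d$ bits per round on the downlink. The lower bound uses an environment under which the actions of any given algorithm are exactly i.i.d. uniform.

## 1 Introduction

In many sequential decision problems, the device that acts is not the device that observes the outcome. Mitra, Hassani and Pappas [1] model this with a server that plays a linear bandit and an agent that sees the rewards. They prove that an uplink of $O(d)$ bits per round preserves the optimal regret $\tilde O(d\sqrt T)$. Their agent computes a least-squares estimate, and to make this possible the server sends it every action at infinite precision. The link that is left unconstrained therefore carries more data than the link under study.

For a fixed, known action set, this costs nothing: the agent can recompute the actions of a deterministic server from its own messages. The model of [1], however, lets the action sets change. When only the server sees them, the agent cannot tell which action produced a reward. This leads to our question.

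*How much must the agent be told about the actions, and what is the regret if it is told less?*

We answer it for all pairs of capacities, including capacities far below one bit per round.

• **Algorithmic Contributions.** Our first protocol, `Sum-EW`, uses no downlink. The agent reports rounded sums of rewards over long blocks. The server commits to one parameter per block before seeing that block's action sets, and draws it by exponential weights from a confidence set. Our second protocol, `Sampled-LinUCB`, handles action sets that react to the past. It brings together the action and the reward of one random round per block, using whichever link is cheaper.

• **Theoretical Contributions.** Theorem 1 shows that for oblivious action sets the downlink improves the regret by at most logarithmic factors. Theorem 2, our main result, gives the minimax regret for adaptive action sets. There, $d$ downlink bits do the statistical work of one uplink bit. Theorem 3 gives the corresponding rate under the assumption of [1] that every action set contains a sphere. For example, with $B=T^{-1/2}$ and $T\ge d^5$, the minimax regret is as follows, up to logarithmic factors.

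| Action sets | $D=0$ | $D=1$ | $D\ge d$ |
|---|---|---|---|
| Oblivious | $d\sqrt T$ | $d\sqrt T$ | $d\sqrt T$ |
| Adaptive | $dT^{3/4}$ | $d^{3/2}\sqrt T$ | $d\sqrt T$ |
| Adaptive, containing a sphere | $(dT)^{2/3}$ | $d^{3/2}\sqrt T$ | $d\sqrt T$ |

**Further Related Work.** Hanna, Yang and Fragouli [3] showed that a few bits per reward suffice if rewards may be quantized directly. Salgia and Zhao [4] count total bits in both directions for several agents sharing the unit ball as a fixed action set.

The closest work is that of Lau, McMorrow, Jamieson and Scarlett [5]. For a fixed action set and one bit per batch of $m$ rounds, they prove regret $\tilde O(d\sqrt T+dm)$ and a matching lower bound. Their downlink is unconstrained and carries a new quantizer for each batch. Theorem 1 attains the same rate with arbitrarily changing action sets and no downlink. Their model is more demanding in two other respects: the noise need only have finite variance, and the agent retains nothing between batches.

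Mayekar, Scarlett and Tan [6] give a scheme without a downlink for multi-armed bandits over a Gaussian channel. Pase, Gündüz and Zorzi [7] constrain a link that tells remote devices which arms to pull. In our model the server executes the action itself. Jin [8] separates adaptive from oblivious action sets of small cardinality, without communication constraints. For unrestricted cardinality, both have regret $\tilde\Theta(d\sqrt T)$ when communication is free.

Several of our tools have precedents. Weighting a parameter by its past optimistic values is the idea behind Zhang's Feel-Good Thompson Sampling [9], and regression on summed rewards appears in [10]. Our lower bound reduces the bandit to regression with covariates and responses held by different parties. Hadar, Liu, Polyanskiy and Shayevitz [11] settled the scalar version of that problem, and vector versions appear in [12, 13]. In particular, [13] gives per-party bounds for non-interactive protocols and a total-budget bound for interactive ones. A counterpart under privacy constraints is studied in [14]. We need separate budgets under interaction and a bounded design, so we prove a Fisher information bound directly. This follows the approach of [15], and we pass to mutual information as in [16].

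**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $x'$ for the transpose, and $\|x\|_V^2=x'Vx$. The unit sphere in $\mathbb R^{n+1}$ is $\mathbb S^n$, and $\sigma$ is its uniform probability measure. For a compact set $S$, let $h_S(u)=\max_{a\in S}\langle u,a\rangle$. Logarithms and mutual informations are in base $e$ unless indicated. The letters $c,C$ denote positive universal constants.

## 2 Model and Problem Formulation

In round $t$, the server sees a set $\mathcal A_t\subset\mathbb R^d$ and plays $a_t\in\mathcal A_t$. The agent observes
$$y_t=\langle\theta_*,a_t\rangle+\eta_t,$$
where the $\eta_t$ are i.i.d., centered and $1$-subgaussian, and $\eta_t$ is independent of everything that precedes it. The regret is
$$R_T=\mathbb E\sum_{t=1}^T\max_{a\in\mathcal A_t}\langle\theta_*,a-a_t\rangle .$$

**Communication constraints.** After playing $a_t$, the server sends $\lfloor Dt\rfloor-\lfloor D(t-1)\rfloor$ bits to the agent. After observing $y_t$, the agent sends $\lfloor Bt\rfloor-\lfloor B(t-1)\rfloor$ bits to the server. The schedule is fixed, so silence carries no information. Any $m$ consecutive rounds carry at least $\lfloor Bm\rfloor$ uplink bits and $\lfloor Dm\rfloor$ downlink bits. We write $D=\infty$ for an unconstrained downlink.

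The server's *view* consists of the action sets, the actions and the messages so far. The agent's view consists of the rewards and the messages. A protocol specifies the law of each party's next move given its view. This covers unlimited memory and private randomization. We drop the requirement of [1] that messages encode estimates of $\theta_*$, since an agent that does not know the actions generally cannot form one.

**Environments.** The action sets are *oblivious* if the whole sequence is fixed in advance, possibly depending on $\theta_*$. They are *adaptive* if $\mathcal A_t$ may be a random function of the earlier sets, actions, rewards and messages. The environment knows the protocol but does not see private coins. Let $R^{\rm obl}(B,D)$ and $R^{\rm ad}(B,D)$ be the infimum over protocols of the supremum of $R_T$ over $\theta_*$, noise laws and environments of the given type.

**Challenges.** When $B\ll1$, the agent must combine many rewards into each message without knowing what they measure. If it adds them, the underlying actions may cancel. The server cannot plan a block to avoid this, because it sees the action sets one at a time. For lower bounds, the difficulty is that the server controls the design. It may choose actions that are cheap to describe, or use the rewards themselves to signal to the agent.

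**Assumption 1.** We have $\|\theta_*\|\le1$, and each $\mathcal A_t$ is a nonempty compact subset of the unit ball. Also $d\ge2$ and $T\ge d^2$.

In particular, each round contributes at most $2$ to the regret.

## 3 Decision-Making with a Partially Informed Agent

Both protocols cut the horizon into blocks of $m$ rounds. Leftover rounds are played arbitrarily and cost at most $2m$. A report about one block is transmitted during the next. To absorb this delay we run two copies of the protocol, one on the odd blocks and one on the even blocks, as in [18].

We describe one copy and number its blocks $k=1,\dots,K$, where $K\le T/m$. Block $k$ produces one regression sample $(x_k,Y_k)$, and its report arrives before the copy's block $k+1$ starts. Define
$$V_k=I+\sum_{j\le k}x_jx_j',\qquad \hat\theta_k=V_k^{-1}\sum_{j\le k}x_jY_j,\qquad w_k=\|x_k\|^2_{V_{k-1}^{-1}},\tag{1}$$
and set $\Lambda=2d\log(1+T)$ and $\beta=\sqrt\Lambda+3$.

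• **Oblivious Action Sets.** Let
$$H_k(\theta)=\sum_{t\in\text{block }k}h_{\mathcal A_t}(\theta)$$
be the reward that $\theta$ promises for block $k$.

**Main Ideas.** Suppose the server plays greedily for a single parameter $\theta_k$ throughout the block. Then the block's total reward tests the promise $H_k(\theta_k)$. An optimistic server would maximize $H_k$ over its confidence set, but $H_k$ is unknown until the block ends. At that point, however, the server knows the entire function without any communication. It can therefore learn to be optimistic by exponential weights.

> **Algorithm 1: `Sum-EW`**
>
> Set $m=\lceil\max\{\sqrt T,\ \lceil\log_2(4T+1)\rceil/B\}\rceil$. Let $\mathcal C_1$ be a $(1/T)$-net of the unit ball with at most $(3T)^d$ points. In block $k$:
>
> 1. The server draws $\theta_k\in\mathcal C_k$ with probability $p_k(\theta)\propto\exp\big(\frac1{4m}\sum_{j<k}H_j(\theta)\big)$. If $\mathcal C_k$ is empty, it takes $\theta_k=0$.
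> 2. In each round it plays a maximizer of $\langle\theta_k,a\rangle$ over $\mathcal A_t$, with a fixed tie-breaking rule.
> 3. The agent reports the integer $\hat S_k\in[-2T,2T]$ closest to the sum of the block's rewards.
> 4. The server sets $x_k=m^{-1/2}\sum_{t\in\text{block }k}a_t$ and $Y_k=m^{-1/2}\hat S_k$. It updates $\mathcal C_{k+1}=\{\theta\in\mathcal C_k:\|\theta-\hat\theta_k\|_{V_k}\le\beta\}$.

• **Adaptive Action Sets.** An adaptive environment can make the actions in a block cancel. We therefore keep a single round from each block, chosen privately. Its reward costs $O(\log T)$ bits to send up, and its action costs $O(d\log T)$ bits to send down.

> **Algorithm 2: `Sampled-LinUCB`**
>
> In each round of block $k$, the server plays a maximizer of $\langle\vartheta,a\rangle+(\beta+\sqrt d)\|a\|_{V_{k-1}^{-1}}$ over $\mathcal A_t$, where $\vartheta$ is its current estimate. One party privately draws a uniform round $s_k$ of the block.
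>
> *Uplink mode ($B\ge D/d$).* The agent draws $s_k$. It reports $s_k$ and the multiple $Y_k$ of $1/T$ in $[-T,T]$ closest to $y_{s_k}$. The server sets $x_k=a_{s_k}$ and $\vartheta=\hat\theta_k$.
>
> *Downlink mode ($B<D/d$).* The server draws $s_k$. It reports $s_k$ and the vector $x_k$ obtained by rounding each coordinate of $a_{s_k}$ toward zero to a multiple of $1/(dT)$. The agent sets $Y_k=y_{s_k}$ and updates $\vartheta$ by Algorithm 3.
>
> Initially $\vartheta=0$. The length $m$ is the least positive integer for which $m$ times the capacity of the reporting link is at least the length of a report.

In downlink mode both parties know $V_k$, but only the agent knows $\hat\theta_k$. It keeps the server's estimate close to $\hat\theta_k$ by short corrections, in the style of the relaxation method for linear inequalities [19].

> **Algorithm 3: Corrections at the Agent**
>
> The routine `Correct`$(j,\mathcal L)$ repeats the following step while some $x\in\mathcal L$ satisfies $|\langle x,\hat\theta_j-\vartheta\rangle|>\|x\|_{V_j^{-1}}$:
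> $$\vartheta\leftarrow\vartheta+\operatorname{sign}\big(\langle x,\hat\theta_j-\vartheta\rangle\big)\,V_j^{-1}x\big/\|x\|_{V_j^{-1}}.$$
> On receiving $x_k$, the agent runs `Correct`$(k-1,\{x_k\})$ and then `Correct`$(k,\{e_1,\dots,e_d,x_1,\dots,x_k\})$, where $e_1,\dots,e_d$ is the standard basis.
>
> Each step generates a packet that names the copy, the index $j$, the index of $x$ and the sign. Packets, including a special empty packet, have a common length $\ell=O(\log T)$. The uplink is divided into frames of $\lceil\ell/B\rceil$ rounds. Each frame carries the oldest packet waiting at its start. The server replays each step when its packet arrives.

**Remark 1 (Complexity).** The agent in `Sum-EW` is deterministic and does not need to know $d$. It stores one running sum and one outgoing integer. The server enumerates a net, and we make no claim of computational efficiency for it.

## 4 Oblivious Action Sets Need No Downlink

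**Theorem 1 (Oblivious action sets).** Under Assumption 1, for all $B>0$ and $D\in[0,\infty]$,
$$c\min\Big\{T,\ d\sqrt T+\frac dB\Big\}\le R^{\rm obl}(B,D)\le C\min\Big\{T,\ d\sqrt T\log T+\frac dB\log^2T\Big\}.$$
The upper bound is attained by `Sum-EW`, with $D=0$.

**Discussion.** An uplink of $T^{-1/2}$ bits per round gives regret $\tilde O(d\sqrt T)$, although the agent is never told anything about the actions. The contribution here is the upper bound. The lower bound is known in essence [5], and we include a short proof for our model.

**Outline of the proof.** Fix a net point $\theta^\circ$ within $1/T$ of $\theta_*$. Let $X_k(\theta)$ be the sum of the actions that would be played in block $k$ if $\theta_k=\theta$. Define the block regret and the prediction error relative to $\theta^\circ$ by
$$\rho_k(\theta)=H_k(\theta^\circ)-\langle\theta^\circ,X_k(\theta)\rangle\ge0,\qquad Z_k(\theta)=\langle\theta-\theta^\circ,X_k(\theta)\rangle .$$

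• **Step 1.** The usual analysis of exponential weights would add a term of order $\sqrt{dmT}$, which is too large. The identity $H_k(\theta)-H_k(\theta^\circ)=Z_k(\theta)-\rho_k(\theta)$ lets us absorb the second-order term into the regret and the prediction error.

**Lemma 1 (Learning to be optimistic).** Let $\tau$ be the last $k\le K$ with $\theta^\circ\in\mathcal C_k$. Then
$$\mathbb E\sum_{k\le\tau}\rho_k(\theta_k)\le8m\log|\mathcal C_1|+3\,\mathbb E\sum_{k\le\tau}|Z_k(\theta_k)|.$$

• **Step 2.** The error $Z_k(\theta_k)$ lies along the direction that the block sum measures. The elliptical potential lemma therefore bounds the sum of these errors. Appendix B gives the details.

## 5 Adaptive Action Sets: One Uplink Bit Is Worth $d$ Downlink Bits

**Theorem 2 (Adaptive action sets).** Under Assumption 1, let $B>0$, $D\in[0,\infty]$ and $\kappa=\min\{1,B+D/d\}$. Then
$$c\min\Big\{T,\ d\sqrt{\frac T\kappa}+\frac dB\Big\}\le R^{\rm ad}(B,D)\le C\min\Big\{T,\ d\sqrt{\frac T\kappa}\log^{3/2}T+\frac dB\log^2T\Big\}.$$
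The upper bound is attained by `Sampled-LinUCB`. The lower bound holds with Gaussian noise, for an environment that sees only the server's view and does not know $\theta_*$.

**Discussion.** Ignore logarithmic factors and take $T\gg d^2$. Regret $d\sqrt T$ is then achievable exactly when
$$B\gtrsim T^{-1/2}\qquad\text{and}\qquad\big(B\gtrsim1\ \text{ or }\ D\gtrsim d\big).$$
It was conjectured in [1] that the uplink needs $\Omega(d)$ bits per round. Theorem 2 finds a requirement of this size on the downlink, whenever the uplink is well below one bit per round. It also shows that with $D=0$, no encoder improves substantially on forwarding a random subset of the rewards.

**Outline of the proof.** The first two steps give the lower bound (Appendix C). The third gives the upper bound (Appendix D).

• **Step 1.** The environment takes away the server's control of the design while still offering it good actions. The construction is in the spirit of symmetrization for arbitrarily varying channels [17].

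**Lemma 2 (Forcing uniform actions).** Let $n\ge1$. Let $p(\cdot\mid S)$ be any randomized rule for choosing an element of a nonempty finite set $S\subset\mathbb S^n$. There is a random finite set $S$ such that a point drawn from $p(\cdot\mid S)$ has law $\sigma$, and $\mathbb E\int h_S\,d\sigma\ge1/5$.

Applied in every round, this makes the actions i.i.d. uniform. They then carry no signal to the agent, and the server cannot make them easier to describe.

• **Step 2.** We bound the Fisher information that the server can collect about the direction of $\theta_*$.

**Lemma 3 (Two-way information bound).** Fix $u\in\mathbb S^n$. Let $z_1,\dots,z_T$ be i.i.d. with law $\sigma$, and write $z_t=\alpha_tu+b_t$ with $b_t\perp u$. Let $\eta\sim N(0,I_T)$ be independent of them. Two parties both know $\alpha=(\alpha_t)$. The first also holds $b=(b_t)$, and the second holds $\eta$. Using private randomness, they exchange finitely many messages in a fixed order, with transcript $\Pi$. Let $W^+$ consist of $\alpha$, $b$, $\Pi$ and the first party's randomness. Then
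$$\mathbb E\Big\|\mathbb E\Big[\sum_t\eta_tb_t\,\Big|\,W^+\Big]\Big\|^2\le\pi\Big(I(\eta;\Pi\mid\alpha)+\frac{I(b;\Pi\mid\alpha)}n\Big).$$
In the chain rule over messages, only the second party's messages contribute to $I(\eta;\Pi\mid\alpha)$. Only the first party's messages contribute to $I(b;\Pi\mid\alpha)$.

The factor $1/n$ is the source of the term $D/d$.

• **Step 3.** Keeping one round in $m$ multiplies the regret bound of `LinUCB` by $\sqrt m$. In downlink mode we also pay for rounds in which a correction is in transit. The next lemma limits their number.

**Lemma 4 (Few corrections).** After processing $x_k$, the agent's estimate satisfies $\|\vartheta-\hat\theta_k\|_{V_k}\le\sqrt d$. Each copy of Algorithm 3 makes at most $6\Lambda+6$ steps in expectation.

## 6 Extension to Action Sets That Contain a Sphere

It is assumed in [1] that every action set contains a fixed sphere. In our normalization, we take this to mean $\frac18\mathbb S^{d-1}\subset\mathcal A_t$, which corresponds to $L=8$ in [1]. Theorem 1 is unaffected, because its lower bound uses the unit ball. In the adaptive case, the server gains the option of exploring on a schedule that the agent knows in advance. Let $R^{\rm sph}(B,D)$ be the minimax regret over adaptive environments that satisfy this assumption.

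**Theorem 3 (Adaptive sets containing a sphere).** Under Assumption 1, let $d\ge3$ and $Q=\min\{d\sqrt{T/\kappa},\ (dT)^{2/3}\}$. Then
$$c\min\Big\{T,\ \frac Q{\sqrt{\log T}}+\frac dB\Big\}\le R^{\rm sph}(B,D)\le C\min\Big\{T,\ \Big(Q+\frac dB\Big)\log^2T\Big\}.$$

The proof is in Appendix E.

**Discussion.** The sphere caps the statistical term at the explore-then-commit rate, and up to logarithms it gives nothing more. For $T\gg d^2$, the conditions for order-optimal regret are the same as in Section 5.

## 7 Conclusion and Future Directions

We determined the value of the downlink in bit-constrained linear bandits up to logarithmic factors. It can be removed when the action sets are oblivious. When they are adaptive, it substitutes for the uplink at a rate of $d$ to one, apart from the term $d/B$.

Three questions remain. The first is to close the logarithmic gaps. The second is whether an efficient server can attain Theorem 1. The third concerns secrecy. Our adaptive lower bounds let the environment read the messages. They extend, by conditioning, to a shared random seed that the environment also knows. They do not cover a secret key shared by the server and the agent, and such a key might replace some of the downlink.

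## Appendix A. Supporting Technical Results

**Lemma 5 (Ridge regression [2, Theorem 1 and Lemma 11]).** Let $Y_k=\langle\theta_*,x_k\rangle+\xi_k+\varepsilon_k$, with $\sum_k\|x_k\|^2\le T$. Suppose that, for some filtration, $x_k$ is $\mathcal F_k$-measurable, and $\xi_k$ is $\mathcal F_{k+1}$-measurable and $1$-subgaussian given $\mathcal F_k$. The $\varepsilon_k$ are arbitrary. In the notation (1):

(a) $\sum_k\min\{1,w_k\}\le\Lambda$.

(b) With probability at least $1-1/T$, for all $k$,
$$\|\hat\theta_k-\theta_*\|_{V_k}\le\sqrt\Lambda+1+\Big(\sum_{j\le k}\varepsilon_j^2\Big)^{1/2}.$$

The cited results give the case $\varepsilon=0$, since $2\log T+\log\det V_k\le\Lambda$. The extra term bounds $\|\sum_{j\le k}\varepsilon_jx_j\|_{V_k^{-1}}$. This holds because the matrix $(x_i'V_k^{-1}x_j)_{i,j\le k}$ has operator norm at most one.

**Lemma 6 (Log-Sobolev inequality [20, Sections 5.4 and 5.7]).** Let $n\ge1$. Every smooth positive probability density $f$ on $(\mathbb S^n,\sigma)$ satisfies
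$$\int f\log f\,d\sigma\le\frac1{2n}\int f\,\|\nabla\log f\|^2d\sigma,$$
where $\nabla$ is the spherical gradient. Consequently, every $1$-Lipschitz $h$ with mean zero satisfies $\log\int e^{\lambda h}d\sigma\le\lambda^2/(2n)$ for all real $\lambda$.

Let $u\sim\sigma$, let $W$ be any observation, and let $h(W,\cdot)$ be bounded and $1$-Lipschitz. Apply the Donsker–Varadhan inequality to the posterior of $u$, optimize over $\lambda$, and use Jensen's inequality. This gives
$$\Big|\mathbb E\,h(W,u)-\mathbb E\int h(W,\cdot)\,d\sigma\Big|\le\sqrt{2I(u;W)/n}.\tag{2}$$

**Lemma 7 (From Fisher information to decisions).** Suppose that $y_t=\langle v,\phi_t\rangle+c_t+\eta_t$ with standard Gaussian noise. Here $\phi_t\in\mathbb R^{n+1}$ and $c_t$ are known functions of $a_t$, with $\|\phi_t\|\le1$. Suppose that the environment's rule does not involve $v$. Let $v=ru$ with $u\sim\sigma$, let $W$ be the server's final view, and let $P_u$ be the projection onto $u^\perp$. Writing $\mathbb E_u$ for expectation given $u$, define
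$$J(u)=\mathbb E_u\Big\|\mathbb E_u\Big[\sum_t\eta_tP_u\phi_t\,\Big|\,W\Big]\Big\|^2,\qquad \bar J=\int J\,d\sigma .$$
Then $J(u)\le T$, and the left side of (2) is at most $r\sqrt{\bar J}/n$.

*Proof.* The rules of the parties and the environment do not depend on $v$. So the likelihood ratio of the complete history, relative to $v=0$, is
$$\exp\sum_t\Big(\langle v,\phi_t\rangle(y_t-c_t)-\tfrac12\langle v,\phi_t\rangle^2\Big).$$
The likelihood ratio $L_v(W)$ is the conditional expectation of this quantity given $W$, under $v=0$. It is positive and smooth in $v$ by dominated convergence, since the $y_t-c_t$ are i.i.d. Gaussian under $v=0$. Differentiating gives
$$\nabla_v\log L_v(W)=\mathbb E_u\Big[\sum_t\eta_t\phi_t\,\Big|\,W\Big]\quad\text{at }v=ru.$$

The posterior density of $u$ is proportional to $L_{ru}(W)$. Its logarithm has spherical gradient $rP_u\nabla_v\log L_v(W)$. Applying Lemma 6 to the posterior and averaging over $W$ gives $I(u;W)\le r^2\bar J/(2n)$, which we substitute in (2).

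Finally, Jensen's inequality and the orthogonality of martingale increments give $J(u)\le\sum_t\mathbb E_u\|\phi_t\|^2\le T$. ∎

## Appendix B. Proof of Theorem 1

**Proof of Lemma 1.** Since $H_k(\theta)=\langle\theta,X_k(\theta)\rangle$,
$$g_k(\theta):=\frac{H_k(\theta)-H_k(\theta^\circ)}{4m}=\frac{Z_k(\theta)-\rho_k(\theta)}{4m},\qquad |g_k(\theta)|\le\frac12 .$$
For $|g|\le1/2$ we have $e^g\le1+g+g^2\le1+g+|g|/2$. As $\rho_k\ge0$, it follows that
$$\log\sum_\theta p_k(\theta)e^{g_k(\theta)}\le\frac1{8m}\sum_\theta p_k(\theta)\big(3|Z_k(\theta)|-\rho_k(\theta)\big).\tag{3}$$

Define
$$\Phi_k=\sum_{\theta\in\mathcal C_k}e^{\sum_{j<k}g_j(\theta)},\qquad \Psi_k=\sum_{\theta\in\mathcal C_k}e^{\sum_{j\le k}g_j(\theta)}.$$
The left side of (3) equals $\log(\Psi_k/\Phi_k)$. We have $\Phi_1=|\mathcal C_1|$, and $\Phi_{k+1}\le\Psi_k$ because the sets $\mathcal C_k$ are nested. Also $\Psi_\tau\ge1$, because $\theta^\circ\in\mathcal C_\tau$ and $g_j(\theta^\circ)=0$. Summing (3) over $k\le\tau$ therefore gives
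$$\sum_{k\le\tau}\sum_\theta p_k(\theta)\big(\rho_k(\theta)-3|Z_k(\theta)|\big)\le8m\log|\mathcal C_1|.$$
The event $\{k\le\tau\}=\{\theta^\circ\in\mathcal C_k\}$ is determined before $\theta_k$ is drawn. The functions $\rho_k$ and $Z_k$ are deterministic because the action sets are oblivious. Taking expectations proves the lemma. ∎

**Upper bound.** If $m>T$, the regret is at most $2T\le2m$, which is within the claimed bound. Assume $m\le T$ and consider one copy.

Put $\xi_k=m^{-1/2}\sum_{t\in\text{block }k}\eta_t$. The vector $x_k$ is determined by $\theta_k$, so $\xi_k$ is $1$-subgaussian given $x_k$ and the earlier blocks. Also $\sum_k\|x_k\|^2\le Km\le T$. Thus Lemma 5 applies, with $\varepsilon_k$ equal to the rounding error divided by $\sqrt m$.

A block sum can leave $[-2T,2T]$ only if its noise exceeds $T$ in absolute value. The probability that this happens in some block is at most $2\sqrt Te^{-T/2}\le3/T$. Otherwise
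$$\sum_k\varepsilon_k^2\le\frac K{4m}\le\frac T{4m^2}\le\frac14 .$$
Moreover, $\|\theta^\circ-\theta_*\|_{V_k}\le\sqrt{1+T}/T\le1$. By Lemma 5(b), with probability at least $1-4/T$ we have $\|\theta^\circ-\hat\theta_k\|_{V_k}\le\beta$ for all $k$, and then $\tau=K$. Blocks after $\tau$ therefore contribute at most $8$ to the expected regret.

For $k\le\tau$, both $\theta_k$ and $\theta^\circ$ lie in $\mathcal C_k$, so $\|\theta_k-\theta^\circ\|_{V_{k-1}}\le2\beta$. With $\bar w_k=\min\{1,w_k\}$,
$$|Z_k(\theta_k)|\le\min\{2m,\ 2\beta\sqrt{mw_k}\}\le2m\bar w_k+2\beta\sqrt{m\bar w_k}.$$
Lemma 5(a) and the Cauchy–Schwarz inequality give
$$\sum_{k\le\tau}|Z_k(\theta_k)|\le2m\Lambda+2\beta\sqrt{T\Lambda}.$$

Replacing $\theta^\circ$ by $\theta_*$ changes the regret of each round by at most $2/T$. By Lemma 1, the two copies and the leftover rounds have total regret $O\big((d\sqrt T+dm)\log T\big)$. Substituting $m=O(\sqrt T+B^{-1}\log T)$ gives the upper bound.

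**Lower bound.** Let every $\mathcal A_t$ be the unit ball, let the noise be Gaussian, and put $n=d-1$. Take $\theta_*=ru$ with $u\sim\sigma$. The regret of round $t$, averaged over $u$, is $r(1-\mathbb E\langle u,a_t\rangle)$.

First take $r=n/(2\sqrt T)\le1$. Lemma 7, with $h(W,u)=\langle u,a_t\rangle$ and $\bar J\le T$, gives $\mathbb E\langle u,a_t\rangle\le1/2$. The average regret is at least $n\sqrt T/4$.

Next take $r=1$, and let $W_t$ be the server's view just after it chooses $a_t$. In the chain rule for $I(u;W_t)$, the server's own moves contribute zero. Hence $I(u;W_t)\le B(t-1)\log2$. By (2), $\mathbb E\langle u,a_t\rangle\le1/2$ whenever $t-1\le n/(8B)$. The average regret is at least $\frac12\min\{T,n/(8B)\}$.

Neither argument restricts the downlink. The larger of the two bounds proves the theorem. ∎

## Appendix C. Proof of the Lower Bound in Theorem 2

**Proof of Lemma 2.** Let $S_1$ consist of $N$ independent points with law $\sigma$, and put
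$$\epsilon=\sup_{h\ 1\text{-Lipschitz}}\Big|\frac1N\sum_{z\in S_1}h(z)-\int h\,d\sigma\Big|.$$
The $1$-Lipschitz functions that vanish at a given point form a totally bounded class in the uniform norm. By the law of large numbers, we can choose $N=N(n)$ with $\mathbb E\epsilon\le1/20$.

For $j=1,\dots,N$, simulate a draw $v_j\sim p(\cdot\mid S_j)$ and set $S_{j+1}=S_j\setminus\{v_j\}$. Output $S=S_U$, where $U$ is independent and uniform on $\{1,\dots,N\}$.

Given $S_1$, a fresh draw from $p(\cdot\mid S_j)$ has the same law as $v_j$. So a fresh draw from $p(\cdot\mid S)$ has the same law as $v_U$. The sequence $v_1,\dots,v_N$ lists each point of $S_1$ exactly once. Hence $v_U$ is uniform on $S_1$, and its unconditional law is $\sigma$.

The function $h_S$ is $1$-Lipschitz, equals $1$ on $S$, and is at least $-1$ everywhere. Its average over $S_1$ is therefore at least $2|S|/N-1$. Also $\int h_S\,d\sigma\ge0$, because $h_S$ dominates a linear function. Thus
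$$\int h_S\,d\sigma\ge(2|S|/N-1)_+-\epsilon .$$
Since $|S|$ is uniform on $\{1,\dots,N\}$, the expectation is at least $\int_0^1(2s-1)_+\,ds-\frac1{20}=\frac15$. ∎

**Proof of Lemma 3.** We may assume that both mutual informations are finite.

*Conditional independence.* Given $\alpha$, the inputs and coins of the two parties are independent. Each message is a function of $\alpha$, the earlier messages, and one party's input and coins. By induction, the two sides remain independent given $\alpha$ and any prefix of $\Pi$. Each message is then conditionally independent of the other party's input, which proves the last assertion of the lemma. It also follows that
$$\mu:=\mathbb E[\eta\mid W^+]=\mathbb E[\eta\mid\alpha,\Pi].$$
The quantity to be bounded is $\mathbb E\|\sum_t\mu_tb_t\|^2$.

*Passing to Gaussian vectors.* Identify $u^\perp$ with $\mathbb R^n$. Independently of everything else, draw $g_t\sim N(0,I_n)$, and draw $\chi_t$ with the law of the norm of a standard Gaussian vector in $\mathbb R^n$. Set
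$$G_t=\chi_tb_t+\alpha_tg_t .$$
Given $\alpha$, the vector $b_t$ has a uniform direction and norm $\sqrt{1-\alpha_t^2}$. So the $G_t$ are i.i.d. $N(0,I_n)$ given $\alpha$. Let $G^{(i)}\in\mathbb R^T$ collect their $i$-th coordinates.

We have $\mathbb E[G_t\mid W^+]=\bar\chi b_t$, where $\bar\chi=\mathbb E\chi_t$. The inequality $\|g\|\ge\|g\|_1/\sqrt n$ gives $\bar\chi^2\ge2n/\pi$. By Jensen's inequality,
$$\frac{2n}\pi\,\mathbb E\Big\|\sum_t\mu_tb_t\Big\|^2\le\sum_{i=1}^n\mathbb E\langle\mu,G^{(i)}\rangle^2.\tag{4}$$

*One coordinate.* Let
$$\Sigma=\operatorname{Cov}(\eta\mid\alpha,\Pi),\qquad\Gamma_i=\mathbb E\big[G^{(i)}(G^{(i)})'\mid\alpha,\Pi\big].$$
Given $\alpha$, the vectors $\eta$ and $G^{(i)}$ are independent standard Gaussians. Gaussian laws maximize entropy for a given covariance or second-moment matrix, so
$$-\mathbb E\log\det\Sigma\le2I(\eta;\Pi\mid\alpha),\qquad-\mathbb E\log\det\Gamma_i\le2I(G^{(i)};\Pi\mid\alpha).$$
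In particular, both matrices are almost surely positive definite.

The two vectors remain independent given $(\alpha,\Pi)$. Therefore
$$T=\mathbb E\langle\eta,G^{(i)}\rangle^2=\mathbb E\langle\mu,G^{(i)}\rangle^2+\mathbb E\operatorname{tr}(\Sigma\Gamma_i).$$
Applying $s\ge1+\log s$ to the eigenvalues of $\Sigma^{1/2}\Gamma_i\Sigma^{1/2}$ gives
$$\operatorname{tr}(\Sigma\Gamma_i)\ge T+\log\det\Sigma+\log\det\Gamma_i .$$
The last three displays yield
$$\mathbb E\langle\mu,G^{(i)}\rangle^2\le2I(\eta;\Pi\mid\alpha)+2I(G^{(i)};\Pi\mid\alpha).\tag{5}$$

*Summing over coordinates.* The $G^{(i)}$ are independent given $\alpha$. Together with data processing, this gives
$$\sum_iI(G^{(i)};\Pi\mid\alpha)\le I(G^{(1)},\dots,G^{(n)};\Pi\mid\alpha)\le I(b;\Pi\mid\alpha).$$
Sum (5) over $i$ and substitute in (4). ∎

**Proof of the lower bound.** Theorem 1 supplies the term $d/B$ and settles the case $\kappa=1$. Assume $\kappa<1$ and fix a protocol. Let $n=d-1$, let the noise be Gaussian, and take $\theta_*=ru$ with $u\sim\sigma$.

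In round $t$, the environment applies Lemma 2 to the server's rule for choosing an action, given its view so far. It offers the resulting set as $\mathcal A_t$. Conditionally on $u$ and the entire past, the law of $(\mathcal A_t,a_t)$ depends only on the server's view, and $a_t$ has law $\sigma$.

Fix $u$. The same process can be generated in a different order. Draw the actions $a_1,\dots,a_T$ i.i.d. from $\sigma$ at the outset, and draw $\eta$ independently. Write $a_t=\alpha_tu+b_t$. A first party holds the actions. In round $t$, it samples $\mathcal A_t$ from its conditional law given $a_t$ and the server's past view, and then sends the server's message. A second party computes $y_t=r\alpha_t+\eta_t$ and sends the agent's message.

This is a protocol of the kind described in Lemma 3, and the server's view $W$ is a function of $W^+$. The two parties send at most $DT$ and $BT$ bits, respectively. Jensen's inequality, Lemma 3 and $n\ge d/2$ give
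$$J(u)\le\pi(\log2)\,T\,(B+D/n)\le5\kappa T.$$

Now average over $u$. The action $a_t$ is uniform and independent of $u$, so $\mathbb E\langle u,a_t\rangle=0$. Apply Lemma 7 with $h(W,\cdot)=h_{\mathcal A_t}$, and use Lemma 2. The average regret of round $t$ is
$$r\,\mathbb E\,h_{\mathcal A_t}(u)\ge r\Big(\frac15-\frac{r\sqrt{5\kappa T}}n\Big).$$
Choose $r=\min\{1,\ n/(10\sqrt{5\kappa T})\}$. The total regret, averaged over $u$, is at least
$$\frac{rT}{10}\ge c\min\big\{T,\ d\sqrt{T/\kappa}\big\}.$$
Some value of $u$ attains at least this average. ∎

## Appendix D. Proof of the Upper Bound in Theorem 2

In uplink mode $B\ge\kappa/2$, and in downlink mode $D/d\ge\kappa/2$. In both cases $m=O(\kappa^{-1}\log T)$. If $m>T$, the regret is at most $2T\le2\sqrt{mT}$, which is within the claimed bound. Assume $m\le T$ and consider one copy.

We may suppose that all sampling times are drawn privately at the outset. Let $\mathcal F_k$ be generated by these times and by the history up to the choice of $a_{s_k}$. Then Lemma 5 applies with $\xi_k=\eta_{s_k}$. In both modes,
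$$\|x_k\|\le1,\qquad w_k\le1,\qquad\|x_k-a_{s_k}\|\le1/T.$$
In downlink mode, $\varepsilon_k=\langle\theta_*,a_{s_k}-x_k\rangle$ is $\mathcal F_k$-measurable and $|\varepsilon_k|\le1/T$. In uplink mode, $|\varepsilon_k|\le1/T$ for all $k$ unless a reward leaves $[-T,T]$. That event has probability at most $2Te^{-(T-1)^2/2}\le1/T$. Hence, with probability at least $1-2/T$,
$$\|\hat\theta_k-\theta_*\|_{V_k}\le\beta\quad\text{for all }k.\tag{6}$$

**Proof of Lemma 4.** The list $\mathcal L$ in the second call satisfies $\sum_{x\in\mathcal L}xx'=V_k$, counting repeated vectors with multiplicity. When that call stops,
$$\|\hat\theta_k-\vartheta\|_{V_k}^2=\sum_{x\in\mathcal L}\langle x,\hat\theta_k-\vartheta\rangle^2\le\sum_{x\in\mathcal L}\|x\|^2_{V_k^{-1}}=d .$$

To count steps, use the potential $\|\hat\theta_j-\vartheta\|_{V_j}^2$, where $j$ is the index of the current call. It starts at zero and is nonnegative. A step along $x$ lowers it by
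$$\frac{2|\langle x,\hat\theta_j-\vartheta\rangle|}{\|x\|_{V_j^{-1}}}-1>1.$$
Otherwise it changes only between the two calls for $x_k$, when $j$ moves from $k-1$ to $k$. Call this change $\Delta_k$. Every call therefore terminates, and the number of steps is at most $\sum_k\Delta_k$.

Let $F_k(\theta)=\|\theta\|^2+\sum_{j\le k}(Y_j-\langle\theta,x_j\rangle)^2$, with minimum $F_k^*$. Let $\iota_k=Y_k-\langle\hat\theta_{k-1},x_k\rangle$. Completing the square gives
$$F_k(\theta)=F_k^*+\|\theta-\hat\theta_k\|_{V_k}^2,\qquad F_k^*-F_{k-1}^*=\frac{\iota_k^2}{1+w_k}.\tag{7}$$
Let $\delta_k=\langle x_k,\hat\theta_{k-1}-\vartheta\rangle$, evaluated between the two calls. The first call ensures $\delta_k^2\le w_k$. That call does not use $Y_k$, so $\delta_k$ is $\mathcal F_k$-measurable. By (7),
$$\Delta_k=(\iota_k+\delta_k)^2-\frac{\iota_k^2}{1+w_k}.$$
Write $\iota_k=\zeta_k+\xi_k$, where $\zeta_k$ is $\mathcal F_k$-measurable, and let $\nu=\mathbb E\eta_1^2\le1$. Then
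$$\mathbb E[\Delta_k\mid\mathcal F_k]=\frac{w_k(\zeta_k^2+\nu)}{1+w_k}+2\zeta_k\delta_k+\delta_k^2\le\frac32\zeta_k^2+3w_k.\tag{8}$$

It remains to bound $\sum_k\zeta_k^2$. Summing the second identity in (7) gives
$$\mathbb E\sum_k\frac{\zeta_k^2+\nu}{1+w_k}=\mathbb EF_K^*\le\mathbb EF_K(\theta_*)\le2+K\nu .$$
Since $w_k\le1$ and $\sum_kw_k\le\Lambda$, we obtain $\mathbb E\sum_k\zeta_k^2\le4+2\Lambda$. Summing (8) now gives $\mathbb E\sum_k\Delta_k\le6+6\Lambda$. ∎

**Rounds with an outdated estimate.** In downlink mode, call a round *stale* if some packet created before its action is chosen has not yet been delivered. In uplink mode no round is stale.

If a frame contains a stale round, then it carries a nonempty packet, or the next frame does, or it is the last frame. So if the two copies create $P$ packets in total, at most $(2P+1)\lceil\ell/B\rceil$ rounds are stale. By Lemma 4, their expected regret is
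$$O\big(d\log T+(d/B)\log^2T\big).$$

**The remaining rounds.** In a round of block $k$ that is not stale, Lemma 4 and (6) give $\|\vartheta-\theta_*\|_{V_{k-1}}\le\beta+\sqrt d$. The index in Algorithm 2 is then an upper bound on the mean reward of every action. The regret of the round is therefore at most $2(\beta+\sqrt d)\|a_t\|_{V_{k-1}^{-1}}$.

The time $s_k$ affects nothing until block $k$ ends. It is thus independent of $V_{k-1}$ and of the block's actions, so
$$\mathbb E\sum_k\sum_{t\in\text{block }k}\|a_t\|_{V_{k-1}^{-1}}=m\,\mathbb E\sum_k\|a_{s_k}\|_{V_{k-1}^{-1}}\le m\,\mathbb E\sum_k\Big(\sqrt{w_k}+\frac1T\Big)\le\sqrt{mT\Lambda}+1 .$$

Failure of (6) costs $O(1)$ in expectation, and the leftover rounds cost at most $2m\le2\sqrt{mT}$. Altogether,
$$R_T=O\big(d\sqrt{mT}\log T+(d/B)\log^2T\big).$$
Substituting $m=O(\kappa^{-1}\log T)$ completes the proof of Theorem 2. ∎

## Appendix E. Proof of Theorem 3

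**Upper bound.** By Theorem 2, it suffices to attain regret $O\big((dT)^{2/3}+(d/B)\log T\big)$.

The server first plays each of $e_1/8,\dots,e_d/8$ for $k=\lceil(dT)^{2/3}/d\rceil$ rounds. The agent knows this schedule, so its sample means estimate $\theta_*$ with mean squared error at most $64d/k$. It projects the estimate onto the unit ball and sends the nearest point of a $(1/T)$-net. This takes $O(1+(d/B)\log T)$ rounds. The server then plays greedily. The regret is at most
$$2dk+O\big(1+(d/B)\log T\big)+2T\big(8\sqrt{d/k}+1/T\big),$$
which has the required order.

**Lower bound.** The unit-ball instance of Appendix B gives $c\min\{T,d/B\}$. It remains to prove the bound $cQ/\sqrt{\log T}$. Note that $1\le Q\le T$.

*The instance.* Let $n=d-2\ge d/3$ and $r\le1/4$. Take Gaussian noise and $\theta_*=\sqrt2\,(ru,\tfrac12)$, with $u$ uniform on $\mathbb S^n$. For a finite set $S\subset\mathbb S^n$, define
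$$\mathcal A(S)=\big\{(z,1)/\sqrt2:z\in S\big\}\cup\tfrac18\mathbb S^{d-1}.$$
The action associated with $z$ has mean reward $\frac12+r\langle u,z\rangle\ge\frac14$. Call an action on the small sphere a *probe*. Its mean reward is at most $\frac18$.

When $\mathcal A(S)$ is offered, let $z_t\in S$ be the point associated with the action played. If the server probes, let $z_t$ be the lexicographically first point of $S$. In each round, the environment applies Lemma 2 to this rule for choosing $z_t$, obtains a set $S_t$, and offers $\mathcal A(S_t)$. The $z_t$ are then i.i.d. uniform and independent of $u$.

The regret of round $t$ is at least
$$r\big(h_{S_t}(u)-\langle u,z_t\rangle\big)+\tfrac18\mathbf 1\{\text{probe at }t\},$$
and both terms are nonnegative. Let $M(u)$ be the expected number of probes given $u$, and let $\bar M$ be its average. Apply Lemma 7 with $\phi_t$ equal to $\sqrt2$ times the first $d-1$ coordinates of $a_t$. The average regret is at least
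$$\max\Big\{\frac{\bar M}8,\ \ rT\Big(\frac15-\frac{r\sqrt{\bar J}}n\Big)\Big\}.\tag{9}$$

*The Fisher information.* We claim that
$$J(u)\le C\big(\kappa T+(M(u)+1)\log T\big).\tag{10}$$
For $\kappa=1$, this follows from $J(u)\le T$. Assume $\kappa<1$, fix $u$, and write $z_t=\alpha_tu+b_t$.

Generate the noise from two independent Gaussian sequences, using $\tilde\eta_t$ in probe rounds and $\eta_t$ in all other rounds. In a probe round, $\eta_t$ affects nothing, so its conditional mean given $W$ is zero. Therefore
$$J(u)=\mathbb E_u\Big\|\mathbb E_u\Big[\sum_{t=1}^T\eta_tb_t+\sum_{t\text{ probe}}\tilde\eta_tP_u\phi_t\,\Big|\,W\Big]\Big\|^2\le2\,\mathbb E_u\Big\|\mathbb E_u\Big[\sum_{t=1}^T\eta_tb_t\,\Big|\,W\Big]\Big\|^2+2M(u).$$

Simulate the process by two parties as in Appendix C. The first holds $z_1,\dots,z_T$ and samples $(S_t,a_t)$ given $z_t$ and the server's past view. In each round it also sends a flag that says whether the server probed. If so, it generates the reward with private noise $\tilde\eta_t$ and sends that real number as well. It can do this because $u$ is fixed. In all other rounds, the second party computes the reward $\frac12+r\alpha_t+\eta_t$ itself.

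Let $q_t$ be the probability of a probe in round $t$. The flag contributes to $I(b;\Pi\mid\alpha)$ at most its entropy, which is at most
$$q_t\log(e/q_t)\le q_t\log(eT)+1/T.$$
Given the first party's state before it draws $\tilde\eta_t$, a transmitted reward is a unit-variance Gaussian with mean in $[-\frac18,\frac18]$. Its divergence from $N(0,1)$ is less than one, so this message contributes at most $q_t$. Hence
$$I(b;\Pi\mid\alpha)\le DT\log2+M(u)\log(e^2T)+1,\qquad I(\eta;\Pi\mid\alpha)\le BT\log2 .$$
Jensen's inequality and Lemma 3 now give (10).

*Choice of $r$.* Let $r=c_0Q/(T\sqrt{\log T})$, for a small universal constant $c_0\le1/4$. If $\bar M\ge Q$, then (9) is at least $Q/8$.

Suppose instead that $\bar M<Q$. By the definition of $Q$, both $\kappa T$ and $Q$ are at most $(dT/Q)^2$. Averaging (10) over $u$ gives $\bar J\le C(dT/Q)^2\log T$. For small enough $c_0$, this implies $r\sqrt{\bar J}/n\le1/10$. Then (9) is at least $rT/10=c_0Q/(10\sqrt{\log T})$. ∎
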